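\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{nicefrac}
\usepackage[margin=3.5cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\LC}{\mathsf{C}}
\newcommand{\LU}{\mathsf{U}}
\newcommand{\LP}{\mathsf{P}}
\newcommand{\LL}{\mathcal{L}^{\to}}
\newcommand{\half}{\nicefrac{1}{2}}

\title{Truth Values from Probabilities:\\
A Short Proof of the Trivalent Characterization\\ of Uncertain Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of a theorem of \'Egr\'e, Rossi and Sprenger on their logic $\LU$ of uncertain inference. In their trivalent semantics, a conclusion is always at least as probable as a premise just in case it is never false, or its truth value is never below that of the premise. We derive the harder direction from one identity: if a formula is false at some world, then its truth value at any world is a positive linear combination of two of its probabilities. The original case analysis of countermodels is thereby replaced by the addition of two inequalities. We obtain all four equivalent conditions of the theorem, for arbitrary sets of premises and arbitrarily nested conditionals, directly from the definitions.
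\end{abstract}

\section{Introduction and Overview}\label{sec:intro}

An inference involving indicative conditionals can be assessed in two ways: by comparing the \emph{truth values} of premise and conclusion, and by comparing their \emph{probabilities}. The first approach is that of the trivalent logics of de Finetti (1936) and Cooper (1968), and the second that of Adams (1975). \'Egr\'e, Rossi and Sprenger (2022; henceforth ERS) show that the two agree, with one exception. For Cooper's valuations $v$ and the associated trivalent probability functions $p$,
\[
p(A)\le p(B)\text{ for all }p
\quad\Longleftrightarrow\quad
v(A)\le v(B)\text{ for all }v,\ \text{ or $B$ is never false}.
\]
Their main theorem (ERS, Propositions 3 and 4) consists of this equivalence, two reformulations of its right-hand side, and the extension to sets of premises.

From right to left, the claim is that a ratio is monotonic. The work lies in the other direction, where ERS distinguish the ways in which the right-hand side can fail and construct a countermodel for each.

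We show that this distinction is unnecessary. Let $p_v$ be the probability function of an agent who is certain of the world $v$, and $p_{uv}$ that of an agent who divides her credence evenly between $u$ and $v$. Then every formula $X$ that is false at $u$ satisfies
\[
v(X)=\tfrac12\,p_v(X)+p_{uv}(X).
\]
Both coefficients are positive. So, among such formulas, an inequality that holds for all probability functions holds for all valuations too.

The paper proceeds as follows. Section~\ref{sec:setup} fixes the semantics and Section~\ref{sec:idea} states the identity. Sections~\ref{sec:certain} and~\ref{sec:uncertain} characterize certain and uncertain inference. Section~\ref{sec:comp} compares the argument with earlier ones, and Section~\ref{sec:ccl} concludes. Appendix~\ref{app:proofs} contains the complete proofs, which use no result from the literature.

\section{Truth Tables and Probability}\label{sec:setup}

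All definitions in this section are those of ERS. The language $\LL$ is built from sentential variables and the constants $\top,\bot$ by means of $\neg,\wedge,\vee,\to$. A \emph{Cooper valuation}, or \emph{world}, is a map $v:\LL\to\{0,\half,1\}$ that obeys Table~\ref{tab:cooper} and satisfies $v(\top)=1$, $v(\bot)=0$ and $v(\neg X)=1-v(X)$.

\begin{table}[ht]
\centering
$\begin{array}{c|ccc}
\wedge&1&\half&0\\\hline
1&1&1&0\\
\half&1&\half&0\\
0&0&0&0
\end{array}
\qquad
\begin{array}{c|ccc}
\vee&1&\half&0\\\hline
1&1&1&1\\
\half&1&\half&0\\
0&1&0&0
\end{array}
\qquad
\begin{array}{c|ccc}
\to&1&\half&0\\\hline
1&1&\half&0\\
\half&1&\half&0\\
0&\half&\half&\half
\end{array}$
\caption{\small Quasi-conjunction, quasi-disjunction and Cooper's conditional.}
\label{tab:cooper}
\end{table}

For a finite set of formulas $\Delta$, we write $\bigwedge\Delta$ for its quasi-conjunction. The empty conjunction is $\top$ and the empty disjunction is $\bot$. Exchanging $0$ and $1$ turns the first table into the second, so De Morgan's law holds: $\neg\bigwedge\Delta$ and $\bigvee_{A\in\Delta}\neg A$ have the same value at every world.

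Let $X_T$, $X_I$ and $X_F$ be the sets of worlds where $X$ has value $1$, $\half$ and $0$, respectively. A \emph{credence function} $c$ is a finitely additive probability measure on an algebra of sets of worlds that contains all these sets and all singletons. It induces the \emph{probability function}
\begin{equation}\label{eq:prob}
p(X)=\frac{c(X_T)}{c(X_T)+c(X_F)},\tag{Probability}
\end{equation}
with the convention that $p(X)=1$ if the denominator is zero.\footnote{ERS credit this ratio to McDermott (1996) and Cantwell (2006).} Whether or not the denominator is zero, we have
\begin{equation}\label{eq:cert}
p(X)=1\quad\Longleftrightarrow\quad c(X_F)=0.\tag{Certainty}
\end{equation}

\section{Recovering Truth Values: The Basic Idea}\label{sec:idea}

Equation \eqref{eq:prob} computes probabilities from truth values. To go back, write $\delta_v$ for the credence function concentrated on the world $v$. Let $p_v$ be induced by $\delta_v$, and $p_{uv}$ by $\frac12(\delta_u+\delta_v)$, where $u=v$ is allowed.

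\begin{restatable}[Recovery of Truth Values]{proposition}{propA}\label{prop:rec}
For every formula $X$ and world $v$, $p_v(X)=\lceil v(X)\rceil$. If $u$ is a world with $u(X)=0$, then also $p_{uv}(X)=\frac12\lfloor v(X)\rfloor$, and
\[
v(X)=\tfrac12\,p_v(X)+p_{uv}(X).\tag{Recovery}
\]
\end{restatable}

In words, being certain of $v$ rounds the truth value up, because a formula that is surely indeterminate has probability $1$. Tossing a coin between $v$ and a falsifying world rounds it down (and halves it), because a bet that is void at $v$ and lost at $u$ cannot be won. Each of $0$, $\half$ and $1$ is the mean of its two roundings.

The falsifying world is indispensable. The formulas $\top$ and $\bot\to\top$ have the constant values $1$ and $\half$, yet every probability function gives them both probability $1$. This is the source of the exception in the theorem.

\section{Certain Inference}\label{sec:certain}

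The statement of the theorem involves two auxiliary consequence relations of ERS.

\begin{definition}[The Logics $\LC$ and $\LP$]
$\Gamma\models_\LC B$ means that every probability function that assigns $1$ to all members of $\Gamma$ assigns $1$ to $B$. $A\models_\LP B$ means that $A_T\subseteq B_T$.
\end{definition}

\begin{restatable}[Certain Inference and Falsity]{proposition}{propB}\label{prop:C}
$\Gamma\models_\LC B$ if and only if $B_F\subseteq\bigcup_{A\in\Gamma}A_F$. In particular, $\models_\LC B$ if and only if $B_F=\emptyset$, and $A\models_\LC B$ if and only if $B_F\subseteq A_F$.
\end{restatable}

This is Proposition 1 of ERS, and we prove it in essentially their way. Only the two particular cases are used below, and only to translate the symbol $\models_\LC$.

\section{Uncertain Inference}\label{sec:uncertain}

We begin with one premise.

\begin{definition}[The Logic $\LU$, One Premise]
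$A\models_\LU B$ means that $p(A)\le p(B)$ for every probability function $p$.
\end{definition}

\begin{restatable}[Characterization of $\LU$, One Premise]{proposition}{propC}\label{prop:one}
For any formulas $A$ and $B$, these conditions are equivalent:
\begin{enumerate}
\item[(1)] $A\models_\LU B$;
\item[(2)] $\models_\LC B$, or $v(A)\le v(B)$ at every world $v$;
\item[(3)] $\models_\LC B$, or both $A\models_\LC B$ and $A\models_\LP B$;
\item[(4)] $\models_\LC B$, or both $A\models_\LC B$ and $\neg B\models_\LC\neg A$.
\end{enumerate}
\end{restatable}

The identity enters in the step from (1) to (2). Under (1), a world that falsifies $B$ also falsifies $A$. The same world therefore serves to recover the truth values of both formulas.

For a set of premises, ERS require that the quasi-conjunction of finitely many of them entail the conclusion.

\begin{definition}[The Logic $\LU$, Arbitrary Premises]
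$\Gamma\models_\LU B$ means that $\bigwedge\Delta\models_\LU B$ for some finite $\Delta\subseteq\Gamma$.
\end{definition}

\begin{restatable}[Characterization of $\LU$, Arbitrary Premises]{proposition}{propD}\label{prop:many}
For any set of formulas $\Gamma$, finite or infinite, and any formula $B$, these conditions are equivalent:
\begin{enumerate}
\item[(1)] $\Gamma\models_\LU B$;
\item[(2)] $\models_\LC B$, or some finite $\Delta\subseteq\Gamma$ satisfies $v(\bigwedge\Delta)\le v(B)$ at every world $v$;
\item[(3)] $\models_\LC B$, or some finite $\Delta\subseteq\Gamma$ satisfies $\bigwedge\Delta\models_\LC B$ and $\bigwedge\Delta\models_\LP B$;
\item[(4)] $\models_\LC B$, or some finite $\Delta\subseteq\Gamma$ satisfies $\bigwedge\Delta\models_\LC B$ and $\neg B\models_\LC\bigvee_{A\in\Delta}\neg A$.
\end{enumerate}
\end{restatable}

Propositions~\ref{prop:one} and~\ref{prop:many} are the propositions with the same numbers in ERS.

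The functions $p_v$ alone could not establish them, since they only test validity in $\LC$. Consider the Or-to-If inference from $\neg a\vee b$ to $a\to b$, for distinct variables $a$ and $b$. Its premise is false wherever its conclusion is, so no $p_v$ refutes it. Now take $u(a)=1$, $u(b)=0$ and $v(a)=0$. Both formulas are false at $u$, and their values at $v$ are $1$ and $\half$. Hence $p_{uv}$ gives the premise probability $\half$ and the conclusion probability $0$.

\section{Comparisons}\label{sec:comp}

The closest argument is the proof of Proposition 3 in Appendix A of ERS. After setting aside the theorems of $\LC$, it derives the semantic condition by contraposition, in five branches. One treats $A_T=\emptyset$, two treat failures to preserve truth, and two treat failures to preserve non-falsity. Two of the five use the same countermodel. Two others need an auxiliary world, taken once from $B_F$ and once from $A_T$. Each branch compares the probabilities of the two formulas under a credence function chosen for that branch.

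Point masses and even mixtures with a falsifying world both occur among those countermodels, and we take them from there. What we add is the observation that they combine linearly to give the truth value itself. This is a fact about a \emph{single} formula, checked on its three possible values. Once it is available, there is no need to ask how an inference might fail, to choose a countermodel accordingly, or to treat premises that are never true separately.

Our proof of the opposite direction is the usual one. We cross-multiply where ERS divide by $c(A_T)$ and $c(B_T)$, so that credence functions for which these quantities vanish are covered as well.

The theorem has older relatives in the theory of conditional events. The pair of inclusions $A_T\subseteq B_T$ and $B_F\subseteq A_F$ is the order of Goodman and Nguyen (1988). Its relation to conditional probability is studied by Goodman, Nguyen and Walker (1991), and Pelessoni and Vicig (2014, Section 2.3) trace the history of the fact that probability respects it. Condition (2) of Proposition~\ref{prop:many} corresponds to the definition of entailment in Dubois and Prade (1994), who build on Adams's use of quasi-conjunction. Gilio and Sanfilippo (2013, Theorem 6) prove that this condition characterizes p-entailment from finite p-consistent families of conditional events. Their proof uses a coherence-checking algorithm and distinguishes three kinds of offending constituents. It concerns coherent conditional probabilities, so their theorem differs from the present one.\footnote{The proofs we have compared with ours are this one and that in the arXiv version of ERS. We have not examined the journal version of ERS, and we cite the older works for attribution only.}

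Finally, the two roundings of a truth value are the familiar notions of strict and tolerant truth (Cobreros et al.\ 2012). It is well known that preserving both amounts to respecting the order of the three values (see McDermott 1996; Chemla, \'Egr\'e and Spector 2017). Proposition~\ref{prop:rec} expresses each of the two as a probability, up to a constant factor, for the formulas that are false at a given world.

\section{Conclusions}\label{sec:ccl}

The trivalent characterization of $\LU$ rests on two facts.
\begin{description}
\item[From truth values to probabilities] The probability of $X$ is nondecreasing in $c(X_T)$ and nonincreasing in $c(X_F)$.
\item[From probabilities to truth values] On the formulas that are false at a given world, each valuation is a positive linear combination of two probability functions.
\end{description}
Neither fact depends on the truth tables. Of the connectives, the proof uses only negation and De Morgan's law, and these only for condition (4). It therefore applies without change to de Finetti's conditional and to Strong Kleene conjunction and disjunction, provided that all the consequence relations are defined from those tables.

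\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adams, E.~W. (1975). \emph{The Logic of Conditionals}. Dordrecht: Reidel.

Cantwell, J. (2006). The laws of non-bivalent probability. \emph{Logic and Logical Philosophy} 15, 163--171.

Chemla, E., P. \'Egr\'e and B. Spector (2017). Characterizing logical consequence in many-valued logic. \emph{Journal of Logic and Computation} 27, 2193--2226.

Cobreros, P., P. \'Egr\'e, E. Ripley and R. van Rooij (2012). Tolerant, classical, strict. \emph{Journal of Philosophical Logic} 41, 347--385.

Cooper, W.~S. (1968). The propositional logic of ordinary discourse. \emph{Inquiry} 11, 295--320.

de Finetti, B. (1936). La logique de la probabilit\'e. In \emph{Actes du Congr\`es International de Philosophie Scientifique}. Paris: Hermann.

Dubois, D. and H. Prade (1994). Conditional objects as nonmonotonic consequence relationships. \emph{IEEE Transactions on Systems, Man, and Cybernetics} 24, 1724--1740.

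\'Egr\'e, P., L. Rossi and J. Sprenger (2022). Certain and uncertain inference with indicative conditionals. arXiv:2207.08276, cited in the version of April 2023. Journal version: Certain and uncertain inference with trivalent conditionals, \emph{Australasian Journal of Philosophy} (2025).

Gilio, A. and G. Sanfilippo (2013). Probabilistic entailment in the setting of coherence: The role of quasi conjunction and inclusion relation. \emph{International Journal of Approximate Reasoning} 54, 513--525. arXiv:1301.0958.

Goodman, I.~R. and H.~T. Nguyen (1988). Conditional objects and the modeling of uncertainties. In M.~M. Gupta and T. Yamakawa (eds.), \emph{Fuzzy Computing}. Amsterdam: North-Holland.

Goodman, I.~R., H.~T. Nguyen and E.~A. Walker (1991). \emph{Conditional Inference and Logic for Intelligent Systems}. Amsterdam: North-Holland.

McDermott, M. (1996). On the truth conditions of certain `if'-sentences. \emph{The Philosophical Review} 105, 1--37.

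Pelessoni, R. and P. Vicig (2014). The Goodman--Nguyen relation within imprecise probability theory. \emph{International Journal of Approximate Reasoning} 55, 1694--1707. arXiv:1503.01936.
\par\endgroup

\appendix
\section{Proofs of the Propositions}\label{app:proofs}

\propA*

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
Evaluate \eqref{eq:prob}, using $u(X)=0$ for the last two columns:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
v(X)&p_v(X)&p_{uv}(X)&\frac12p_v(X)+p_{uv}(X)\\\hline
1&1/(1+0)=1&\frac12\big/(\frac12+\frac12)=\frac12&1\\
\frac12&1\text{ by convention}&0\big/(0+\frac12)=0&\frac12\\
0&0/(0+1)=0&0/(0+1)=0&0
\end{array}
\]
The last column agrees with the first.
\end{proof}

\propB*

\begin{proof}[Proof of Proposition~\ref{prop:C}]
By \eqref{eq:cert}, $\Gamma\models_\LC B$ says that $c(B_F)=0$ whenever $c(A_F)=0$ for all $A\in\Gamma$. Taking $c=\delta_v$ for each world $v$ gives the inclusion. The converse holds by finite subadditivity.\footnote{For infinite $\Gamma$, a case not used below, first pass to a finite subcover of $B_F$. One exists because the worlds form a compact product of three-point spaces, one for each variable, and each $X_F$ is clopen since it depends on finitely many variables.}
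\end{proof}

\propC*

\begin{proof}[Proof of Proposition~\ref{prop:one}]
If $\models_\LC B$, then $p(B)=1$ for every $p$ and all four conditions hold. So assume $\not\models_\LC B$, and by Proposition~\ref{prop:C} fix a world $u$ with $u(B)=0$.

\medskip\noindent
(1)$\Rightarrow$(2): We have $\lceil u(A)\rceil=p_u(A)\le p_u(B)=0$, so $u(A)=0$ too. Thus (Recovery) applies to both formulas, and at every world $v$,
\[
v(A)=\tfrac12\,p_v(A)+p_{uv}(A)\;\le\;\tfrac12\,p_v(B)+p_{uv}(B)=v(B).
\]

\noindent
(2)$\Leftrightarrow$(3)$\Leftrightarrow$(4): By Proposition~\ref{prop:C} and $(\neg X)_F=X_T$, each of the three says that
\[
A_T\subseteq B_T\quad\text{and}\quad B_F\subseteq A_F.
\]

\noindent
(2)$\Rightarrow$(1): For any $c$, these inclusions give $c(A_T)\le c(B_T)$ and $c(B_F)\le c(A_F)$. If $c(B_F)=0$, then $p(B)=1\ge p(A)$. Otherwise both denominators in \eqref{eq:prob} are positive, and $p(A)\le p(B)$ is equivalent to $c(A_T)\,c(B_F)\le c(B_T)\,c(A_F)$, which is the product of the two inequalities.
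\end{proof}

\propD*

\begin{proof}[Proof of Proposition~\ref{prop:many}]
For each finite $\Delta\subseteq\Gamma$, apply Proposition~\ref{prop:one} to the premise $\bigwedge\Delta$, and rewrite $\neg\bigwedge\Delta$ in (4) by De Morgan's law. Now quantify existentially over $\Delta$ in all four conditions. The disjunct $\models_\LC B$ can be moved outside the quantifier, since it does not mention $\Delta$ and $\Delta=\emptyset$ is always available.
\end{proof}

\end{document}
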